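\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\pk}{\texttt{pass@k}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bv}{\mathbf{v}}

\title{The Exact Trade-off Between Mutual Information\\ and \texttt{pass@k} Improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting a language model into $k$ strategies and querying each one once can succeed more often than drawing $k$ independent samples. Shah et al.\ placed the relative gain in \pk{} between $1-\exp(-C_1\eta^2\I^2)$ and $1-\exp(-C_2\I)$, where $\I$ is the mutual information between strategy and trajectory and $\eta$ measures how strongly a change of distribution affects accuracy. We determine the smallest and the largest possible gain exactly, for every number of strategies, base accuracy and amount of information, and we construct models that attain them. This gives the optimal $C_1$ and $C_2$ and shows that the gap between $\I^2$ and $\I$ cannot be closed. We also prove an optimal bound in terms of Tsallis mutual information. Finally, we show that the lower bound survives a KL drift of order $(\eta\I/\log k)^4$ from the base model, and that this order is the best possible.
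\end{abstract}

\section{Introduction}

When answers can be checked automatically, a language model needs only one correct completion among its $k$ attempts. The probability of this event is \pk{}~\cite{chen}. One way to raise it is to condition the model on a strategy $z\in[k]$ and spend one attempt on each strategy. The UpSkill method of Shah, Yang, Yang, Zheng and Eysenbach~\cite{shah} trains such strategies by rewarding the mutual information $\I=\I(\tau;z\mid x)$ between the strategy and the trajectory $\tau$ on a prompt $x$.

Their main theorem compares a mixture model $M$ with a base model $B$. Under two assumptions, recalled in Section~\ref{sec:theory}, it states that
\begin{equation}\label{eq:source}
1-\exp\Big(-\frac{k\eta^2\I^2}{2\varphi(k)^2}\Big)\;\le\;
G:=\frac{\pk_M-\pk_B}{1-\pk_B}\;\le\;1-\exp\Big(-\frac{k\I}{4(1-u)^2}\Big).
\end{equation}
Here $\varphi(k)=\frac{k\log k}{k-1}$ and $u$ is the accuracy of the best strategy. The two sides can be very far apart. The lower bound ignores the base accuracy $a$, and the upper bound becomes vacuous as $u\to1$. We ask \textit{(i)} how much gain a given amount of information guarantees, \textit{(ii)} how much it permits, and \textit{(iii)} what remains when the assumptions fail.

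We answer the first two questions exactly. The main tool is a reverse Pinsker inequality for two groups of strategies. It rounds the likelihood ratios of all strategies jointly, and so retains the constraint that they sum to $k$. Our results are the following.
\begin{itemize}[itemsep=0pt]
\item We replace both sides of \eqref{eq:source} with explicit bounds that are attained (Theorem~\ref{thm:exact}).
\item We find the optimal constant on each side. The upper exponent in \eqref{eq:source} can be multiplied by $4u(1-u)$. When $a$ is taken into account, the lower exponent can be multiplied by $(1-a)^{-2}$ (Theorem~\ref{thm:const}).
\item We remove the dependence on $u$: the absolute gain is at most $(1-1/k)^k$ times the order-2 Tsallis mutual information. This constant is optimal for every $k$ (Theorem~\ref{thm:tsallis}).
\item We give guarantees that dispense with either assumption, and guarantees for more strategies than attempts (Proposition~\ref{prop:relax}).
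\end{itemize}

\section{Background and Related Work}

\subsection{Multi-attempt evaluation with several strategies}
To our knowledge, \eqref{eq:source} is the only earlier two-sided bound on this gain in terms of mutual information. Its authors point out that their first assumption is hard to enforce, and they suggest Tsallis entropy as a direction for further theory. Mahajan, Zhang and Pacchiano~\cite{mahajan} compare the same two sampling schemes and note that the gap vanishes exactly when all strategies are equally accurate. Li et al.~\cite{li} bound \pk{} for any sampler with a given marginal. Helcig and Jaggi~\cite{helcig} show that no coupling beats independent sampling by more than $(1-1/k)^k$. These ceilings do not involve information.

\subsection{Mutual information and total variation}
The lower bound in \eqref{eq:source} applies the reverse Pinsker inequality of Sason and Verd\'u~\cite{sason} to each strategy separately. Binette~\cite{binette} gives the optimal such inequality for one pair of distributions, and Melbourne et al.~\cite{melbourne} give related bounds for mixtures. We borrow the idea of using convexity to push likelihood ratios to extreme values. Our Lemma~\ref{lem:rp} does this under a separate total variation budget for each of two groups, together with a constraint from the verifier.

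\subsection{Other comparison inequalities}
Extremizing one sum $\sum_z f(a_z)$ while fixing another typically leads to vectors with few distinct entries. Berry and Sanders~\cite{berry} treat pairs of entropies, and Rodin~\cite{rodin} treats the geometric mean at fixed mean and variance. Our upper bound is a result of this type, proved by the sign-change method of Karlin and Novikoff~\cite{karlin}. One step in the proof of Theorem~\ref{thm:tsallis} is Rodin's inequality.

That the absolute gain is at most a constant times the $\chi^2$ (order-2 Tsallis) information already follows from Ehm's binomial approximation bound~\cite{ehm}, with constant $k/(k+1)$. With a larger constant, it also follows from the work of Han and Niles-Weed on permutation mixtures~\cite{han,han2}. The contribution of Theorem~\ref{thm:tsallis} is the optimal constant.

\section{Optimizing \texttt{pass@k} at Fixed Mutual Information}\label{sec:method}

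Fix a prompt and an integer $k\ge2$. A model consists of a base policy $\pi_B$, strategies $\pi_{M,1},\dots,\pi_{M,k}$, and a verifier $Y(\tau)\in\{0,1\}$. Write $a\in(0,1)$ for the accuracy of $\pi_B$, $a_z$ for that of $\pi_{M,z}$, and $q=1-a$. Logarithms are natural.

\subsection{Objective}
We have $\pk_B=1-q^k$ and $\pk_M=1-\prod_z(1-a_z)$. It is convenient to work with the exponent
\[
L=-\log(1-G)=-\sum_{z=1}^k\log\frac{1-a_z}{q}.
\]
We now define the two quantities that turn out to be its minimum and maximum at information level $I$.

\subsection{The worst case: two groups of strategies}
Let $\psi(t)=t\log t$. Let $\psi[s,t]$ be its secant slope between $s$ and $t$, with $\psi[t,t]=\psi'(t)$, and put
\[
\varphi(n)=\psi[1,n],\qquad \sigma(n)=\psi[n,k].
\]
This agrees with $\varphi$ in \eqref{eq:source}. For an integer $1\le j\le k/2$ and $l=k-j$, define
\[
V_j(D,D',\xi)=\big(\varphi(j+1)+\varphi(l+1)\big)\xi+\sigma(l+1)(D-\xi)+\sigma(j+1)(D'-\xi).
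\]
Given $\eta\in(0,1]$ and $F\ge0$, let $W_j(F)$ be the value of $V_j$ at
\begin{equation}\label{eq:W}
D=\min\Big\{\frac F\eta,\frac{j(k-1)}k\Big\},\qquad
D'=\min\Big\{\frac F\eta,\frac{l(k-1)}k\Big\},\qquad
\xi=\max\Big\{F,\frac{lD}{k-1}\Big\}.
\end{equation}
The function $W_j$ is continuous and piecewise linear, with $W_j(0)=0$. For small $F$ it equals $\Lambda_jF/\eta$, where
\[
\Lambda_j=V_j\Big(1,1,\max\Big\{\eta,\frac l{k-1}\Big\}\Big).
\]
If $h$ strategies have accuracy $a+F/h$ and the rest have accuracy $a-F/(k-h)$, the exponent is
\[
L_h(F)=-h\log\Big(1-\frac F{hq}\Big)-(k-h)\log\Big(1+\frac F{(k-h)q}\Big).
\]
Call a pair $(h,F)$ \emph{admissible} if $h\in\{1,\dots,k-1\}$ and $0<F\le\min\{(k-h)a,\,hq\}$. Define
\begin{equation}\label{eq:lowerenv}
\underline L=\min\big\{L_h(F):\ (h,F)\text{ admissible},\ W_{\min\{h,k-h\}}(F)=kI\big\}.
\end{equation}
Since $L_h$ is increasing, this requires only the smallest root of one piecewise linear equation for each $h$.

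\subsection{The best case: one strategy at a time}
Fix $u\in(a,1)$. The \emph{staircase path} starts at $(a,\dots,a)$ and keeps the mean equal to $a$. It first raises coordinate 1 while lowering coordinates $2,\dots,k$ equally. When coordinate 1 reaches $u$, the path freezes it and raises coordinate 2 while lowering $3,\dots,k$ equally, and so on. It ends as soon as the lowered coordinates reach $0$ or coordinate $k-1$ reaches $u$.

Write $\kl$ for the KL divergence between Bernoulli laws. Let $\bv$ be the first point of the path with $\frac1k\sum_z\kl(v_z\|a)=I$, or the endpoint if there is no such point. Define
\begin{equation}\label{eq:upperenv}
\overline L=-\sum_{z=1}^k\log\frac{1-v_z}{q}.
\end{equation}

\section{Sharp Connection Between \texttt{pass@k} Improvement and Mutual Information}\label{sec:theory}

Let $\delta_z$ be the total variation distance between $\pi_{M,z}$ and $\pi_B$. We work with the two assumptions of~\cite{shah}.
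\begin{enumerate}[itemsep=0pt]
\item $k$-uniform mixture: $\frac1k\sum_z\pi_{M,z}=\pi_B$.
\item Distributional impact: $|a_z-a|\ge\eta\delta_z$ for every $z$.
\end{enumerate}
Since $|a_z-a|\le\delta_z$ always holds, we take $\eta\in(0,1]$. All proofs are in Appendix~\ref{app}.

\begin{theorem}[Exact bounds]\label{thm:exact}
Fix $k\ge2$, $a\in(0,1)$ and $I>0$, and consider models with base accuracy $a$ that satisfy Assumption~1.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Fix $\eta\in(0,1]$. A model with $\I=I$ that satisfies Assumption~2 exists if and only if the set in \eqref{eq:lowerenv} is nonempty. The smallest gain among such models is $G=1-\exp(-\underline L)$.
\item Fix $u\in(a,1)$. The largest gain among models with $\I\le I$ and $\max_za_z\le u$ is $G=1-\exp(-\overline L)$. It is attained by a model that satisfies Assumption~2 for every $\eta\in(0,1]$.
\end{enumerate}
\end{theorem}

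The extremal models also identify the best bounds of the form \eqref{eq:source}.

\begin{theorem}[Optimal constants]\label{thm:const}
Under Assumptions 1 and 2, with $u=\max_za_z<1$,
\[
1-\exp\big(-C_1^\star\eta^2\I^2\big)\le G\le1-\exp\big(-C_2^\star\I\big),
\]
where
\[
C_1^\star(k,\eta)=\min_{1\le j\le k/2}\frac{k^3}{2j(k-j)\Lambda_j^2},\qquad C_2^\star(k,u)=\frac{ku}{1-u}.
\]
The first constant is optimal for every $(k,\eta)$ and the second for every $(k,u)$, even as $\I\to0$. We have $C_1^\star\ge k/(2\varphi(k)^2)$, with equality exactly when $k$ is even and $\eta\le k/(2k-2)$. In addition,
\begin{equation}\label{eq:adep}
G\ge1-\exp\Big(-\frac{k\eta^2\I^2}{2(1-a)^2\varphi(k)^2}\Big).
\end{equation}
\end{theorem}

In particular, both the quadratic and the linear behavior occur, so no analysis under these assumptions can make the two sides meet.

Although $C_2^\star$ diverges as $u\to1$, the absolute gain has a bound free of $u$. Let
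\[
\I_2=\frac1k\sum_z\chi^2(\pi_{M,z}\|\pi_B).
\]
Under Assumption~1, this is the order-2 Tsallis relative entropy between the law of $(\tau,z)$ and the product of its marginals.

\begin{theorem}[Tsallis bound]\label{thm:tsallis}
Let $c_k=(1-1/k)^k$. Under Assumption~1 alone,
\[
\pk_M-\pk_B\;\le\;c_k\min\{1,\I_2\}\;\le\;c_k\,\frac{k-1}{\varphi(k)-1}\,\I .
\]
For every $k$, some model with $\I_2=1$ attains equality in the first inequality. The best constant in front of $\I$ is $(1+o(1))\,k/(e\log k)$ as $k\to\infty$.
\end{theorem}

Finally, we relax the setting. In each case $L$ still denotes $-\log(1-G)$.

\begin{proposition}[Relaxed assumptions]\label{prop:relax}
Let $u=\max_za_z<1$.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item \emph{Without Assumption 2.} Let $\I_Y=\I(Y(\tau);z\mid x)$. Under Assumption~1,
\[
\frac{ka}2\,\I_Y\le L\le\frac{ku}{1-u}\,\I_Y .
\]
\item \emph{Without Assumption 1.} Define $a$ and $\delta_z$ using $\pi_M=\frac1k\sum_z\pi_{M,z}$ in place of $\pi_B$, and suppose Assumption~2 holds. Let $\mu=\eta\I/\varphi(k)$ and $\varepsilon=\KL(\pi_M\|\pi_B)$. If $\varepsilon\le\frac23\mu^4$, then the gain over $\pi_B$ satisfies
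\[
L\ge\frac{k}{2(1-a)^2}\Big(\mu^2-\sqrt{3\varepsilon/2}\Big)\ge0 .
\]
For even $k$ and $\eta\le\frac12$, there are models with $\mu\to0$, $\varepsilon=(\frac{32}{27}+o(1))\mu^4$ and $\pk_M<\pk_B$.
\item \emph{More strategies than attempts.} Suppose that $N\ge k$ strategies satisfy both assumptions and that a uniformly random set of $k$ of them is queried. With $\kappa=\frac{k(k-1)}{N(N-1)}$ and $\bar u=\min\{u,\frac12\}$,
\[
\kappa\,C_1^\star(N,\eta)\,\eta^2\I^2\le L\le\kappa N\,\frac{\bar u(1-\bar u)}{(1-u)^2}\,\I .
\]
The lower constant is always optimal, and the upper constant is optimal for $u\le\frac12$.
\end{enumerate}
\end{proposition}

Part (a) explains the gap in Theorem~\ref{thm:const}. The exponent is linear in the information carried by the verifier's verdict, and this can be a small part of the information carried by the trajectory.

\section{Numerical Example}

We take $k=5$, as in the experiments of~\cite{shah}. The lower constant in \eqref{eq:source} is then $0.618$, while $C_1^\star$ is $0.706$ for $\eta\le3/4$ and $0.852$ for $\eta=1$. Table~\ref{tab} compares the bounds on $G$. At $\I=0.1$, the best model has accuracies of about $(0.9,0.537,0.354,0.354,0.354)$. At both levels of information, the worst model has $h=3$.

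\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{$\I=0.1$}&\multicolumn{2}{c}{$\I=1$}\\
&lower&upper&lower&upper\\
\midrule
Shah et al., \eqref{eq:source}&0.0015&$>0.9999$&0.143&$>0.9999$\\
Theorem~\ref{thm:const}&0.0062&0.989&0.461&$>0.9999$\\
Theorem~\ref{thm:exact}&0.0069&0.601&0.505&0.904\\
\bottomrule
\end{tabular}
\caption{Rounded bounds on $G$ for $k=5$, $a=0.5$, $\eta=0.5$ and $u=0.9$.}\label{tab}
\end{table}

\section{Conclusion}

At a given level of mutual information, the gain in \pk{} is smallest when the strategies form two groups, each of constant accuracy. It is largest when accuracy is concentrated in one strategy at a time. These two families give the optimal form of each side of \eqref{eq:source}.

\paragraph{Limitations.}
The bounds are attained over the class of all models, so a particular base policy may allow a narrower range. Each side is optimal in its own parameters: the lower bound does not use $u$, and the upper bound treats $I$ as a budget. The best drift constant is located only between $2/3$ and $32/27$. For $N>k$ and $u>1/2$, we do not determine the optimal upper constant.

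\appendix
\section{Derivation of the theoretical bounds}\label{app}

\subsection{Setup and notation}
Trajectories range over a countable set, and $\E$ denotes expectation under $\pi_B$. Under Assumption~1, the likelihood ratios $r_z=\pi_{M,z}(\tau)/\pi_B(\tau)$ satisfy $r_z\ge0$, $\sum_zr_z=k$ and $\E r_z=1$. With $d_z=a_z-a$,
\[
k\I=\E\sum_z\psi(r_z),\qquad\delta_z=\E(1-r_z)_+,\qquad d_z=\E[(r_z-1)Y],\qquad\sum_zd_z=0 .
\]
Since $\psi$ is convex, $\psi[s,t]$ is nondecreasing in each argument. For $1\le n\le k$, both $\varphi(n)$ and $\sigma(n)$ are positive, and
\begin{gather}
(n-1)\varphi(n)+(k-n)\sigma(n)=\psi(k)=(k-1)\varphi(k),\label{eq:id}\\
\sigma(n)-\varphi(n)=\int_0^1\log\frac{tn+(1-t)k}{tn+1-t}\,dt\quad\text{is positive and decreasing in }n.\label{eq:mono}
\end{gather}

Let $f(y)=-\log(1-y)$ and $g(y)=\psi(y)+\psi(1-y)$. For a vector $\ba=(a_z)$ with mean $a$, put $\Gamma_w(\ba)=\sum_zw(a_z)-kw(a)$. Then
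\[
L=\Gamma_f(\ba),\qquad \Gamma_g(\ba)=\sum_z\kl(a_z\|a)=k\I_Y\le k\I,
\]
where the inequality is data processing. For $w\in\{f,g,y^2\}$ and $\ba\in[0,u]^k$ with $u<1$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\Gamma_w(\ba)=\sum_z\int_a^{a_z}(a_z-t)w''(t)\,dt
=\int_0^uw''(t)\Big[\sum_z(a_z-t)_+-k(a-t)_+\Big]dt .
\end{equation}
The bracket is nonnegative and vanishes outside $[\min_za_z,\max_za_z]$. Note that $f''(t)=(1-t)^{-2}$ and $g''(t)=1/(t(1-t))$.

Every accuracy vector is realized by a \emph{binary model}, which has one correct and one incorrect trajectory. In that model $\I=\I_Y$ and $\delta_z=|d_z|$, so Assumption~2 holds for every $\eta\le1$.

\subsection{Derivation of the Lower Bound}

\begin{lemma}[Two-group reverse Pinsker inequality]\label{lem:rp}
Suppose Assumption~1 holds. Partition $[k]$ into sets $J$ and $K$ of sizes $1\le j\le l$. Let $F=|\sum_{z\in J}d_z|$, $D\ge\sum_{z\in J}\delta_z$ and $D'\ge\sum_{z\in K}\delta_z$. Then
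\[
k\I\le V_j\Big(D,D',\max\Big\{F,\frac{lD}{k-1}\Big\}\Big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: rounding.} For $T\subset[k]$ and $i\notin T$, let $R(i,T)$ be the vector equal to $0$ on $T$, to $1+|T|$ at $i$, and to $1$ elsewhere. Given $\tau$, let $s=\sum_z(1-r_z)_+=\sum_z(r_z-1)_+$. If $s=0$, take $T=\emptyset$ and $i=1$. Otherwise put each $z$ in $T$ with probability $(1-r_z)_+$, and independently draw $i$ with probability $(r_i-1)_+/s$. Then $i\notin T$, and $R=R(i,T)$ satisfies
\[
\E[R_z\mid\tau]=1-(1-r_z)_++(r_z-1)_+=r_z .
\]
Put $n_J=|T\cap J|$ and $n_K=|T\cap K|$. Jensen's inequality and the formula for $\delta_z$ give
\begin{equation}\label{eq:round}
k\I\le\E\,\psi(1+n_J+n_K),\qquad\E n_J\le D,\qquad\E n_K\le D'.
\end{equation}

\emph{Step 2: balance between the groups.} Let $S$ be the indicator of $i\in J$. Then
\[
\sum_{z\in J}(R_z-1)=Sn_K-(1-S)n_J .
\]
The left side has mean zero, so we may define $\xi=\E[Sn_K]=\E[(1-S)n_J]$. Multiplying by $Y$ and taking expectations writes $\sum_{z\in J}d_z$ as a difference of two numbers in $[0,\xi]$. Hence
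\begin{equation}\label{eq:flow}
F\le\xi,\qquad\E[Sn_J]\le D-\xi,\qquad\E[(1-S)n_K]\le D'-\xi .
\end{equation}

\emph{Step 3: two linear bounds.} For $m,n\ge0$ we have
\[
\psi(1+m+n)=m\,\psi[1,1+m]+n\,\psi[1+m,1+m+n].
\]
Always $n_J\le j$, $n_K\le l$ and $1+n_J+n_K\le k$. If $S=1$, then also $n_J\le j-1$. Monotonicity of secant slopes therefore gives
\begin{align}
\psi(1+n_J+n_K)&\le\varphi(j+1)n_J+\sigma(j+1)n_K,\label{eq:l0}\\
\psi(1+n_J+n_K)&\le\varphi(l+1)n_K+\sigma(l+1)n_J,\label{eq:l1}\\
\psi(1+n_J+n_K)&\le\varphi(j)n_J+\sigma(j)n_K\qquad\text{if }S=1.\label{eq:l2}
\end{align}
Use \eqref{eq:l0} when $S=0$, and either \eqref{eq:l1} or \eqref{eq:l2} when $S=1$. By \eqref{eq:round} and \eqref{eq:flow}, we get $k\I\le\min\{U_1(\xi),U_2(\xi)\}$, where
\begin{align*}
U_1(\xi)&=\varphi(j+1)\xi+\sigma(j+1)(D'-\xi)+\varphi(l+1)\xi+\sigma(l+1)(D-\xi)=V_j(D,D',\xi),\\
U_2(\xi)&=\varphi(j+1)\xi+\sigma(j+1)(D'-\xi)+\sigma(j)\xi+\varphi(j)(D-\xi).
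\end{align*}
By \eqref{eq:mono}, $U_1$ is decreasing and $U_2$ is increasing. They agree at $\xi_0=lD/(k-1)$, because by \eqref{eq:id} the last two terms of each sum to $\varphi(k)D$ there.

If $\xi\ge\xi_0$, then $\xi\ge\max\{F,\xi_0\}$, so $k\I\le U_1(\max\{F,\xi_0\})$. If $\xi<\xi_0$, then $F<\xi_0$, so $k\I\le U_2(\xi_0)=U_1(\max\{F,\xi_0\})$.
\end{proof}

\begin{lemma}[Extremal models]\label{lem:con}
Let $(h,F)$ be admissible and $j=\min\{h,k-h\}$. There is a model with base accuracy $a$ that satisfies both assumptions and has $k\I=W_j(F)$. In it, $h$ strategies have $d_z=F/h$ and the others have $d_z=-F/(k-h)$.
\end{lemma}

\begin{proof}
Let $l=k-j$ and take $D,D',\xi$ from \eqref{eq:W}. Admissibility gives $F/j+F/l\le a+q=1$, that is, $F\le jl/k$. It follows that
\[
F\le\xi\le D\le D',\qquad\frac\xi j+\frac\xi l\le1,\qquad jD'\le lD\le(k-1)\xi .
\]
Define $\alpha$ and $\alpha'$ by $(j-1)\alpha=D-\xi$ and $(l-1)\alpha'=D'-\xi$. If $j=1$, then $D=\xi$ and we take $\alpha=0$. If $l=1$, then $D'=\xi$ and we take $\alpha'=0$. The inequalities above give $0\le\alpha\le\xi/l$ and $0\le\alpha'\le\xi/j$.

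\emph{The policies.} Partition $[k]$ into $J,K$ of sizes $j,l$, and draw $R=R(i,T)$ as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
probability&$i$&$T$&$\sum_z\psi(R_z)$\\
\midrule
$\alpha$&uniform in $J$&$[k]\setminus\{i\}$&$\psi(k)$\\
$\xi/l-\alpha$&uniform in $J$&$K$&$\psi(l+1)$\\
$\alpha'$&uniform in $K$&$[k]\setminus\{i\}$&$\psi(k)$\\
$\xi/j-\alpha'$&uniform in $K$&$J$&$\psi(j+1)$\\
$1-\xi/l-\xi/j$&arbitrary&$\emptyset$&$0$\\
\bottomrule
\end{tabular}
\end{center}
The sum $\sum_{z\in J}(R_z-1)$ equals $l$ in the first two rows, $-j$ in the next two, and $0$ in the last. It therefore has mean zero. Since $\sum_zR_z=k$, symmetry within $J$ and within $K$ gives $\E R_z=1$ for all $z$.

Attach a label $Y\in\{0,1\}$ whose conditional law depends only on the row. Let the trajectories be the pairs $(R,Y)$, let $\pi_B$ be their law, and set $\pi_{M,z}(R,Y)=R_z\,\pi_B(R,Y)$. The verifier reads the label. Assumption~1 holds, and the table gives
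\[
\sum_{z\in J}\delta_z=(j-1)\alpha+\xi=D,\qquad\sum_{z\in K}\delta_z=(l-1)\alpha'+\xi=D',\qquad k\I=V_j(D,D',\xi)=W_j(F).
\]

\emph{The labels.} Let $H\in\{J,K\}$ have size $h$. Among the first four rows, call those with $i\in H$ \emph{up} and the others \emph{down}. The up rows have total probability $\xi/(k-h)$ and satisfy $\sum_{z\in H}(R_z-1)=k-h$. The down rows have total probability $\xi/h$ and satisfy $\sum_{z\in H}(R_z-1)=-h$.

Consider two labelings. The first sets $Y=1$ with probability $F/\xi$ on up rows, and $Y=0$ otherwise. The second sets $Y=0$ with probability $F/\xi$ on down rows, and $Y=1$ otherwise. Both give $\sum_{z\in H}d_z=F$. Their base accuracies are $F/(k-h)$ and $1-F/h$. By admissibility $a$ lies between these, so a mixture of the two labelings has base accuracy $a$.

By symmetry, the $d_z$ are as claimed. Also $\delta_z=D/j\le|d_z|/\eta$ on $J$ and $\delta_z=D'/l\le|d_z|/\eta$ on $K$, which is Assumption~2.
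\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
Take a model with $\I=I>0$ that satisfies both assumptions. Some $\delta_z$ is positive, so some $d_z$ is nonzero. Thus $H=\{z:d_z>0\}$ has size $h\in\{1,\dots,k-1\}$. Put
\[
F_0=\sum_{z\in H}d_z=\sum_{z\notin H}|d_z|,\qquad j=\min\{h,k-h\}.
\]
The pair $(h,F_0)$ is admissible because $-a\le d_z\le q$. Jensen's inequality within $H$ and within its complement gives $L\ge L_h(F_0)$.

By Assumption~2, the $\delta_z$ in each group sum to at most $F_0/\eta$. Moreover $\delta_z\le(k-1)/k$, since $\pi_B\ge\pi_{M,z}/k$. Lemma~\ref{lem:rp} therefore gives $kI\le W_j(F_0)$. By continuity, some $F\in(0,F_0]$ has $W_j(F)=kI$. So the set in \eqref{eq:lowerenv} is nonempty and $L\ge L_h(F_0)\ge L_h(F)\ge\underline L$.

Conversely, Lemma~\ref{lem:con} turns every pair in \eqref{eq:lowerenv} into a model with $\I=I$ and $L=L_h(F)$.
\end{proof}

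\begin{proof}[Proof of Theorem~\ref{thm:const}, lower bounds]
The case $\I=0$ is trivial. Otherwise keep the notation of the last proof, with $l=k-j$. Lemma~\ref{lem:rp} with $D=D'=F_0/\eta$ gives $F_0\ge k\eta\I/\Lambda_j$. Since $f''\ge1$, formula \eqref{eq:taylor} and Cauchy--Schwarz within each group give
\begin{equation}\label{eq:var}
L\ge\frac12\sum_zd_z^2\ge\frac{kF_0^2}{2jl}\ge C_1^\star\eta^2\I^2 .
\end{equation}
For optimality, let $j$ attain the minimum defining $C_1^\star$. Apply Lemma~\ref{lem:con} with $h=j$ and $a=F/l$, and let $F\to0$. For small $F$ the last two inequalities in \eqref{eq:var} are equalities. The two sides of the first have ratio tending to $1$, because every $a_z\to0$.

Next let $\theta=\max\{\eta,l/(k-1)\}$. Then $\Lambda_j$ is the sum of the values of $\theta\varphi(n)+(1-\theta)\sigma(n)$ at $n=j+1$ and at $n=l+1$. By \eqref{eq:id} and \eqref{eq:mono}, each value is at most $\varphi(k)$, with equality exactly when $\theta=(n-1)/(k-1)$. So $\Lambda_j\le2\varphi(k)$. Together with $jl\le k^2/4$, this gives $C_1^\star\ge k/(2\varphi(k)^2)$. Equality holds exactly when $j=l=k/2$ is available and $\eta\le l/(k-1)$.

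Finally, Pinsker's inequality gives
\[
L\ge L_h(F_0)=k\,\kl\Big(\frac hk\,\Big\|\,\frac hk-\frac{F_0}{kq}\Big)\ge\frac{2F_0^2}{kq^2}.
\]
Substituting $F_0\ge k\eta\I/(2\varphi(k))$ proves \eqref{eq:adep}.
\end{proof}

\subsection{Derivation of the Upper Bound}

\begin{lemma}[Staircase comparison]\label{lem:cross}
Let $a<u<1$, let $\ba\in[0,u]^k$ have mean $a$, and let $\bv$ lie on the staircase path. Suppose that $\bv$ is the endpoint, or that $\Gamma_w(\ba)\le\Gamma_w(\bv)$ for one of $w=g$ and $w=y^2$. Then $\Gamma_f(\ba)\le\Gamma_f(\bv)$.
\end{lemma}

\begin{proof}
Write $\bv=(u,\dots,u,s,b,\dots,b)$, with $m$ frozen coordinates and $b\le s\le u$. Let
\[
\Phi(t)=\sum_z(v_z-t)_+-\sum_z(a_z-t)_+ .
\]
By \eqref{eq:taylor}, $\Gamma_w(\bv)-\Gamma_w(\ba)=\int_0^uw''\Phi$, and likewise for $f$.

On $[0,b]$ the first sum in $\Phi$ equals $k(a-t)$, so $\Phi\le0$ there. On $[b,u)$ the right derivative of $\Phi$ is $\#\{z:a_z>t\}-\#\{z:v_z>t\}$. The first count is a nonincreasing integer, and the second is $m$ or $m+1$. Once the derivative is negative, the first count is at most $m$, so the derivative stays nonpositive. Thus on $[b,u]$ the function $\Phi$ is first nondecreasing and then nonincreasing, and $\Phi(u)=0$. Hence there is $t_0\in[0,u]$ with $\Phi\le0$ on $[0,t_0]$ and $\Phi\ge0$ on $[t_0,u]$.

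If $\bv$ is the endpoint, then $b=0$ or $b=ka-(k-1)u$. In both cases every $a_z\ge b$. So $\Phi=0$ on $[0,b]$ and $\Phi\ge0$ throughout, which proves the claim.

Otherwise, $\rho=f''/w''$ is $t/(1-t)$ or $1/(2(1-t)^2)$, and so is nonnegative and increasing. Therefore
\[
\int_0^uf''\Phi=\int_0^u\big(\rho-\rho(t_0)\big)w''\Phi+\rho(t_0)\int_0^uw''\Phi\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
Any model in the class has $\Gamma_g(\ba)\le kI$. The vector $\bv$ in \eqref{eq:upperenv} either is the endpoint or has $\Gamma_g(\bv)=kI$. Lemma~\ref{lem:cross} gives $L\le\overline L$. Since $\Gamma_g$ is continuous along the path and starts at $0$, we have $\Gamma_g(\bv)\le kI$ in both cases. So the binary model with accuracies $\bv$ belongs to the class and attains the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}, upper bound]
Let $\rho(t)=f''(t)/g''(t)=t/(1-t)$. By \eqref{eq:taylor},
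\begin{equation}\label{eq:ratio}
\rho\big(\min_za_z\big)\,k\I_Y\le L\le\rho(u)\,k\I_Y\le C_2^\star\I .
\end{equation}
For the binary model with accuracies $(u,u-s,\dots,u-s)$ we have $\I=\I_Y$. So $L/\I\ge k\rho(u-s)$, which tends to $C_2^\star$ as $s\downarrow0$.
\end{proof}

\subsection{Derivation of the Tsallis Bound}

\begin{proof}[Proof of Theorem~\ref{thm:tsallis}]
Let $\nu=\frac1k\sum_zd_z^2$, which we may assume is positive. Since $d_z=\E[(r_z-1)(Y-a)]$, Cauchy--Schwarz gives $\nu\le aq\,\I_2$. Since $a_z^2\le a_z$, also $\nu\le aq$. The absolute gain is $q^kG$, so for the first inequality it suffices to prove $q^kG\le c_k\nu/(aq)$. Define $t>0$ by $\nu=(k-1)q^2t^2$. The goal becomes
\begin{equation}\label{eq:goal}
\frac{aq^{k-1}}{k-1}\cdot\frac G{t^2}\le c_k .
\end{equation}
The function $(k-1)aq^{k-1}$ has maximum $c_k$, attained at $a=1/k$. If $t\ge1/(k-1)$, then \eqref{eq:goal} follows from $G\le1$.

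Suppose that $t<1/(k-1)$. From $\sum_za_z^2\le(ka)^2$ we get $\nu\le(k-1)a^2$, that is, $t\le a/q$. Hence
\[
\bv=\big(a+(k-1)qt,\ a-qt,\ \dots,\ a-qt\big)
\]
lies in $[0,1)^k$. It has the same mean and variance as $\ba$. Since $\sum_zd_z=0$, Cauchy--Schwarz gives $d_z^2\le(k-1)(k\nu-d_z^2)$. Thus $d_z^2\le(k-1)\nu$, and so $a_z\le v_1$. Lemma~\ref{lem:cross} with $u=v_1$ and $w=y^2$ now gives Rodin's bound
\[
G\le\gamma(t):=1-\big(1-(k-1)t\big)(1+t)^{k-1}=\int_0^tk(k-1)s(1+s)^{k-2}\,ds .
\]
The integral shows that $\gamma(t)/t^2$ is nondecreasing. We may therefore bound $G/t^2$ by the value of $\gamma(t)/t^2$ at $t=\min\{1/(k-1),a/q\}$.

If $a\ge1/k$, this value is $(k-1)^2$, and \eqref{eq:goal} follows as before. If $a<1/k$, then the left side of \eqref{eq:goal} is at most
\[
\frac{q(q^k-1+ka)}{(k-1)a}=\frac1{k-1}\sum_{n=1}^{k-1}\big(q-q^{n+1}\big).
\]
For $q\ge1-1/k$ and $n\le k-1$, Bernoulli's inequality gives $(n+1)q^n\ge(n+1)(1-n/k)\ge1$. So the expression is nonincreasing in $q$ on this range. At $q=1-1/k$ it equals $c_k$, which proves \eqref{eq:goal}.

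For the second inequality, write
\[
\psi(r)-r+1=(r-1)^2\int_0^1\frac{1-s}{1+s(r-1)}\,ds .
\]
The integral decreases in $r$ and equals $(\varphi(k)-1)/(k-1)$ at $r=k$. Since $r_z\le k$, averaging over $\tau$ and $z$ gives $\I\ge\frac{\varphi(k)-1}{k-1}\I_2$.

The binary model with accuracies $(1,0,\dots,0)$ has absolute gain $c_k$, $\I_2=1$, and $\I=-g(1/k)\le(1+\log k)/k$. So the best constant in front of $\I$ lies between $c_kk/(1+\log k)$ and $c_k(k-1)/(\varphi(k)-1)$. Both are $(1+o(1))k/(e\log k)$.
\end{proof}

\subsection{Derivation of the Bounds Under Relaxed Assumptions}

\begin{proof}[Proof of Proposition~\ref{prop:relax}(a)]
The upper bound is contained in \eqref{eq:ratio}. For the lower bound, note that $f''(t)\ge t\,g''(t)$. By \eqref{eq:taylor}, it suffices to show that
\[
\int_a^{a_z}(a_z-t)\,g''(t)\,(t-a/2)\,dt\ge0\qquad\text{for each }z.
\]
This is clear if $a_z\ge a$. If $a_z<a$, the integral equals $\int_0^a\frac{(t-a_z)_+}{t(1-t)}(t-a/2)\,dt$. The first factor is nondecreasing, so pairing $t$ with $a-t$ shows that the integral is nonnegative.
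\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:relax}(b)]
If $\mu=0$, then $\varepsilon=0$ and the claim is trivial, so let $\mu>0$. Let $q_B$ be the failure probability of $\pi_B$, which is positive because $\varepsilon<\infty$. Put $y=\log(q/q_B)$ and $y_0=\mu^2/(2q^2)$. Applying \eqref{eq:adep} with base $\pi_M$ gives $L\ge k(y_0-y)$. It remains to show that $y\le\sqrt{3\varepsilon/8}/q^2$, and we may assume $y>0$.

With $F_0$ as in the lower bound, $k\mu/2\le F_0\le\min\{(k-h)a,hq\}\le kaq$. Hence $y_0\le2a^2$. Let $\omega(s)=\kl(q\|qe^{-s})$. Data processing gives $\omega(y)\le\varepsilon$. For $s>0$,
\[
\omega'(s)=\frac{q(e^s-1)}{e^s-1+a}\ge\frac{qs}{s+a}.
\]
Maximizing the two terms separately gives $(a+2a^2)q^3\le\frac{27}{256}+\frac{216}{3125}<\frac3{16}$. So for $0<s\le y_0$,
\[
\omega(s)\ge\frac{qs^2}{2(a+2a^2)}>\frac83q^4s^2 .
\]
In particular $\omega(y_0)>\frac23\mu^4\ge\omega(y)$, so $y<y_0$. Taking $s=y$ now gives the required bound.

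For the example, let $k$ be even and $\eta\le1/2$, so that $\Lambda_{k/2}=2\varphi(k)$. Take the strategies from Lemma~\ref{lem:con} with $a=1/4$, $h=k/2$ and $F=k\mu/2$, for small $\mu$. They satisfy $\eta\I/\varphi(k)=\mu$ and $1-\pk_M=(q^2-\mu^2)^{k/2}$. Obtain $\pi_B$ by rescaling $\pi_M$ separately on the correct and the incorrect trajectories, so that $q_B=\sqrt{q^2-\mu^2}-\mu^3$. Then $\pk_B>\pk_M$, and
\[
\varepsilon=\kl(q\|q_B)\sim\frac{(\mu^2/(2q))^2}{2aq}=\frac{32}{27}\mu^4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:relax}(c)]
For $t\in[0,1]$, let $e_k(t)$ be the elementary symmetric polynomial of degree $k$ in the $N$ numbers $q_z=q-td_z\in[1-u,1]$. Then $L=\log e_k(0)-\log e_k(1)$. Let $e_m^{zz'}$ denote the elementary symmetric polynomial of degree $m$ with coordinates $z,z'$ omitted. Differentiating in the variables $q_z$ gives $(\partial_z-\partial_{z'})e_k=t(d_z-d_{z'})e_{k-2}^{zz'}$. Since $\sum_zd_z=0$,
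\[
L=\int_0^1\frac{\sum_zd_z\,\partial_ze_k}{e_k}\,dt
=\int_0^1\frac tN\sum_{z<z'}(d_z-d_{z'})^2\,\frac{e_{k-2}^{zz'}}{e_k}\,dt .
\]
We have $e_k=q_zq_{z'}e_{k-2}^{zz'}+(q_z+q_{z'})e_{k-1}^{zz'}+e_k^{zz'}$, where terms of degree above $N-2$ vanish. The normalized quantity $e_m^{zz'}/\binom{N-2}m$ is the mean product of $m$ entries drawn without replacement. Raising $m$ by one therefore multiplies it by a factor in $[1-u,1]$. Using $\binom{N-2}{k-2}+2\binom{N-2}{k-1}+\binom{N-2}k=\binom Nk$ and $\kappa=\binom{N-2}{k-2}/\binom Nk$, we obtain
\[
\kappa\le\frac{e_{k-2}^{zz'}}{e_k}\le\frac\kappa{(1-u)^2}.
\]
Since $\frac1N\sum_{z<z'}(d_z-d_{z'})^2=\sum_zd_z^2$, it follows that
\begin{equation}\label{eq:N}
\frac\kappa2\sum_zd_z^2\le L\le\frac\kappa{2(1-u)^2}\sum_zd_z^2 .
\end{equation}
The lower bound now follows from the last two inequalities of \eqref{eq:var}, applied to $N$ strategies. The models that make them equalities have $u\to0$, so \eqref{eq:N} also proves optimality.

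For the upper bound, $g''\ge1/(\bar u(1-\bar u))$ on $(0,u]$. So \eqref{eq:taylor} gives $\sum_zd_z^2\le2\bar u(1-\bar u)N\I$, and we substitute this into \eqref{eq:N}. For the binary models $(u,u-s,\dots,u-s)$ with $s\downarrow0$, we have $e_{k-2}^{zz'}/e_k\to\kappa/(1-u)^2$ and $\sum_zd_z^2\sim2u(1-u)N\I$. This proves optimality when $u\le1/2$.
\end{proof}

\end{document}
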